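# Asymptotically Sharp Spectral Bounds on the Static Errors of Primary Frequency Control in Linearized Multi-Terminal HVDC Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far Laplacian eigenvalues can improve the static error bounds for decentralized primary frequency control through a multi-terminal HVDC grid. We use the linearized model, with the same controller gains in all $n$ areas. The known bounds contain the sum of the reciprocals of all nonzero eigenvalues. For every $q$, this sum is shown to be replaceable by its $q$ largest terms, multiplied by
$$\frac{\pi/2}{\arctan\big(2\pi q/(4+\ln n)\big)}.$$
The power sharing bound needs a further factor 2, which its earlier form lacks. A single chain-shaped grid shows that the multiplier is optimal as $n\to\infty$, for all $q$ simultaneously. A second construction applies to every spectrum with $n\ge4$. It shows that the best bound on the voltage error at exact sharing that is nonincreasing in the eigenvalues lies within a factor 3 of the sum of the $\lfloor\log_4 n\rfloor$ largest terms.

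## I. Introduction

Asynchronous AC areas that are joined by a multi-terminal HVDC (MTDC) grid can pool their primary frequency reserves. Without communication, each converter learns about remote imbalances only through its own DC voltage. Resistive voltage drops distort this signal, so static errors remain in the voltages, the frequencies and the sharing of the reserves. It is useful to know which properties of the grid govern these errors.

In [1], Andreasson, Wiget, Dimarogonas, Johansson and Andersson propose a decentralized proportional controller and prove stability of the linearized closed loop. They bound the three static errors in terms of
$$K=\sum_{i=2}^n \frac1{\lambda_i},$$
where $\lambda_2\le\dots\le\lambda_n$ are the nonzero eigenvalues of the grid Laplacian. In [2], the same sum appears in error bounds for secondary control. Stability and optimality of secondary controllers are treated in [3]. In [4], $K$ is used in a lower bound on the $\mathcal H_2$ norm under slack bus control. These works do not determine whether $K$ is the right quantity for the worst-case static errors.

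The errors depend on maximum norms of the Laplacian pseudoinverse, which are also studied in Markov chain theory. Two kinds of estimates are classical there: one of order $K$, and one of order $(\ln n)/\lambda_2$. See [5], [6], and [7] for related inequalities on graphs. In [8], convergence bounds are derived from a Blaschke product over the whole spectrum. The refinements of the spectral gap estimate in [9] and [10] use Dirichlet eigenvalues of subsets and hitting times, respectively. These are in general not determined by the spectrum.

We prove a family of inequalities, one for each number $q$ of retained eigenvalues. Its two ends, $q=1$ and $q\to\infty$, are estimates of the classical kinds. To the best of our knowledge, the inequalities in between and their optimality are new. They can be smaller than both classical estimates by a factor of order $\ln n$. For the linearized model with uniform gains, they sharpen the voltage and frequency bounds of [1] and correct its power sharing bound.

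We then show that little further improvement is possible. No valid bound given by a symmetric norm of the reciprocal eigenvalues improves on ours by more than a factor $1+o(1)$, on any grid. No valid bound that is nonincreasing in the eigenvalues improves on ours by more than a factor 9, on any grid with $n\ge4$.

The proofs borrow three ideas. Ordering the vertices by potential is a familiar device for resistance estimates, see, e.g., [11]. Averaging over oscillating test functions goes back to Kröger's bound on eigenvalue sums [12]. The extremal chain is built from the matrix of Hardy's inequality, whose finite sections are studied in [13].

Section II fixes the notation, and Section III describes the model. The spectral inequality is proved in Section IV and applied to the closed loop in Section V. Section VI contains the lower bounds. Examples follow in Section VII, and Section VIII concludes.

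## II. Preliminaries

A *grid* is a connected graph on $n\ge2$ vertices with resistances $R_{ij}>0$. We put $1/R_{ij}=0$ for absent lines. The Laplacian $\mathcal L$ has edge weights $1/R_{ij}$, eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and pseudoinverse $\mathcal L^\dagger$. Let $\mathbf 1$ be the all-ones vector, $\delta_x$ the $x$th unit vector, and $\Pi=I-\frac1n\mathbf 1\mathbf 1^T$. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum, and $\preceq$ is the semidefinite order.

For a positive semidefinite matrix or compact operator $A$, let $S_q(A)$ be the sum of its $q$ largest eigenvalues, or of all of them if there are fewer. Thus
$$S_q(\mathcal L^\dagger)=\sum_{i=2}^{\min(q+1,n)}\frac1{\lambda_i}.$$
We use two theorems of Ky Fan [14].

- *Maximum principle.* $S_q(A)$ is the maximum of $\sum_j\langle Au_j,u_j\rangle$ over orthonormal families of at most $q$ vectors. Hence $S_q$ is monotone and subadditive, and it does not increase under compression to a subspace.
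- *Dominance theorem.* If $S_q(A)\le S_q(B)$ for all $q$, then every symmetric norm of the eigenvalues of the matrix $A$ is at most the same norm of those of $B$. A norm is *symmetric* if it is invariant under permutations and sign changes.

Let $\theta_k=k/n$, and let $\mathbf 1_{[k]}$ be the indicator vector of $\{1,\dots,k\}$. For $1\le k<n$, define
$$\chi_k=\Pi\mathbf 1_{[k]},\qquad s_k=s(\theta_k),\qquad\text{where } s(\theta)=\ln\frac{\theta}{1-\theta}.$$
Since $\chi_k^T\chi_l=k(1-\theta_l)$ for $k\le l$, we have
$$\|\chi_k\|_2^2=k(1-\theta_k),\qquad \chi_k^T\chi_l=\|\chi_k\|_2\|\chi_l\|_2\,e^{-|s_k-s_l|/2}.\tag{1}$$

For $0<\theta<1$, define the step vector $p^\theta\in[-1,1]^n$ by
$$p^\theta_i=2n\big(\min(\theta_i,\theta)-\min(\theta_{i-1},\theta)\big)-1 .$$
Its mean is $2\theta-1$. Its $i$th entry is $1$ if $\theta_i\le\theta$, and $-1$ if $\theta_{i-1}\ge\theta$. Moreover,
$$\chi_k^Tp^\theta=2n\big(\min(\theta_k,\theta)-\theta_k\theta\big)=2(1-\theta)\,k\,\min\big(1,e^{s(\theta)-s_k}\big).\tag{2}$$

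## III. Model and problem setup

We use the linearized model of [1]. Each of $n$ AC areas is an aggregate generator, attached to one terminal of a DC grid with Laplacian $\mathcal L_R$.

**Assumption 1.** The nominal frequencies, voltages and powers form an equilibrium of the undisturbed system.

**Assumption 2.** All areas use the same positive gains $k^\omega$, $k^V$ and $k^{\rm droop}$.

The deviations $\hat\omega$ and $\hat V$ from the nominal frequencies and voltages then obey
$$\begin{aligned}
m_i\dot{\hat\omega}_i&=P_i^{\rm droop}+P_i^m-P_i^{\rm inj}, &\quad P^{\rm droop}_i&=-k^{\rm droop}\hat\omega_i,\\
C_i\dot{\hat V}_i&=-(\mathcal L_R\hat V)_i+P^{\rm inj}_i/V^{\rm nom}, & P_i^{\rm inj}&=k^\omega\hat\omega_i-k^V\hat V_i .
\end{aligned}\tag{3}$$
Here $m_i$, $C_i$ and $V^{\rm nom}$ are positive, and $P^m$ is a constant disturbance with mean $\bar P=\mathbf 1^TP^m/n$. By [1, Theorem 1], system (3) has a globally asymptotically stable equilibrium. From now on, all variables take their equilibrium values.

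**Objective 1.** The static errors should satisfy
$$\|\hat V\|_\infty\le e^V,\qquad \|\hat\omega\|_\infty\le e^\omega,\qquad \|P^{\rm droop}+\bar P\mathbf 1\|_\infty\le e^{\rm droop}.$$

Define
$$\alpha=\frac{k^{\rm droop}}{k^{\rm droop}+k^\omega},\qquad \gamma=\frac{\alpha k^V}{V^{\rm nom}},\qquad G=(\mathcal L_R+\gamma I)^{-1}.$$
Every pair $\alpha\in(0,1)$, $\gamma>0$ arises from some gains. Setting the derivatives in (3) to zero gives
$$\hat V=\frac{1-\alpha}{V^{\rm nom}}\,GP^m,\qquad k^{\rm droop}\hat\omega=\alpha P^m+(1-\alpha)\gamma\, GP^m .\tag{4}$$

In this notation, the bounds stated in [1, Theorem 2] are
$$\begin{aligned}
e^V&=\frac{1-\alpha}{V^{\rm nom}}\Big(\frac{|\bar P|}{\gamma}+K\|P^m\|_\infty\Big),\\
e^\omega&=\frac{|\bar P|+\big((n-1)\alpha+\gamma K\big)\|P^m\|_\infty}{k^{\rm droop}},\\
e^{\rm droop}&=\big((n-1)\alpha+\gamma K\big)\max_iP^m_i .
\end{aligned}\tag{5}$$

We ask what can take the place of $K$. Let
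$$T(\mathcal L)=\max\big\{\|\mathcal L^\dagger p\|_\infty:\ \|p\|_\infty\le1,\ \mathbf 1^Tp=0\big\}.$$
As $\alpha,\gamma\to0$, the sharing becomes exact. By (4), the worst voltage error over balanced unit disturbances then tends to $T(\mathcal L_R)/V^{\rm nom}$. Hence any gain-independent replacement for $K$ in the voltage bound must be at least $T(\mathcal L_R)$.

## IV. A spectral inequality for resistive grids

For integers $q\ge1$, define
$$\Lambda=4+\ln n,\qquad c_{q,n}=\frac{\pi/2}{\arctan(2\pi q/\Lambda)},\qquad \sigma(\mathcal L)=\inf_{q\ge1}\,c_{q,n}S_q(\mathcal L^\dagger).$$

**Theorem 1.** *Let $\mathcal L$ be the Laplacian of a grid, and let $f=\mathcal L^\dagger\delta_x$ for a vertex $x$. There is a number $z$ with $\min_if_i\le z\le0$ such that*
$$\|f-z\mathbf 1\|_1\le\sigma(\mathcal L).\tag{6}$$
*Consequently, $T(\mathcal L)\le\sigma(\mathcal L)$ and $\|\mathcal L^\dagger\|_\infty\le2\sigma(\mathcal L)$.*

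**Remark 1.** The function $\arctan v-v/(1+2v/\pi)$ vanishes at $0$ and at $\infty$. Its derivative changes sign once, from positive to negative. The function is therefore nonnegative for $v\ge0$, which gives
$$c_{q,n}\le1+\frac{\Lambda}{4q}.\tag{7}$$
Letting $q\to\infty$ shows that $\sigma\le K$. If $n\ge4$ and $q=\lfloor\log_4n\rfloor$, then $\ln n<2q\ln4$, so $c_{q,n}\le2+\ln2<2.7$.

The proof reduces the grid to an exponential kernel on the real line. We treat this kernel first. For $\ell>0$, let
$$\phi(\xi)=\ell\xi+2\arctan 2\xi .$$
This is an odd increasing bijection of $\mathbb R$, and $\phi(\xi)\le(\ell+4)\xi$ for $\xi\ge0$.

**Lemma 1.** *Let $a_k\ge0$ and $t_k\ge0$ be finitely many numbers, and let $M_{kl}=\sqrt{a_ka_l}\,e^{-|t_k-t_l|/2}$. For all $\ell>0$ and $q\ge1$,*
$$S_q(M)\ge\frac2\pi\arctan\Big(\frac{2\pi q}{\ell+4}\Big)\sum_ka_k\min\big(1,e^{\ell-t_k}\big).$$

*Proof.* Consider the Hilbert space of locally absolutely continuous functions $u:[0,\infty)\to\mathbb C$ with finite norm
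$$\|u\|^2=|u(0)|^2+\int_0^\infty|u'+u/2|^2 .$$
For $t\ge0$, let $\kappa_t(r)=e^{-|r-t|/2}$. Then $\kappa_t'+\kappa_t/2$ equals $e^{-(t-r)/2}$ for $r<t$ and vanishes for $r>t$. Hence
$$\langle u,\kappa_t\rangle=e^{-t/2}u(0)+\int_0^te^{-(t-r)/2}\big(u'+u/2\big)(r)\,dr=u(t).$$
Thus $M$ is the Gram matrix of the vectors $\sqrt{a_k}\,\kappa_{t_k}$. It has the same nonzero eigenvalues as the operator $u\mapsto\sum_ka_ku(t_k)\kappa_{t_k}$. By the maximum principle, every orthonormal family $u_1,\dots,u_q$ satisfies
$$S_q(M)\ge\sum_{j=1}^q\sum_ka_k|u_j(t_k)|^2.\tag{8}$$

For real $\xi$, define
$$w_\xi(t)=\begin{cases}e^{\mathrm i\xi t},&t\le\ell,\\ e^{\mathrm i\xi\ell}e^{-(t-\ell)/2},&t>\ell.\end{cases}$$
Then $|w_\xi(t)|^2=\min(1,e^{\ell-t})$, and
$$\|w_\xi\|^2=1+\ell\big(\xi^2+\tfrac14\big)=\big(\xi^2+\tfrac14\big)\phi'(\xi).$$
For $\xi\ne\eta$, put $\zeta=(\frac12+\mathrm i\xi)(\frac12-\mathrm i\eta)$. Since $\zeta-\bar\zeta=\mathrm i(\xi-\eta)$,
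$$\langle w_\xi,w_\eta\rangle=1+\zeta\,\frac{e^{\mathrm i(\xi-\eta)\ell}-1}{\mathrm i(\xi-\eta)}=\frac{\zeta e^{\mathrm i(\xi-\eta)\ell}-\bar\zeta}{\mathrm i(\xi-\eta)} .$$
The argument of $\zeta$ is $\arctan2\xi-\arctan2\eta$. The inner product therefore vanishes whenever $\phi(\xi)-\phi(\eta)$ is a nonzero multiple of $2\pi$.

For $\tau\in[0,2\pi]$, apply (8) to the normalized functions $w_{\xi_j}$, where
$$\phi(\xi_j)=-\pi q+2\pi(j-1)+\tau,\qquad j=1,\dots,q.$$
This gives
$$S_q(M)\ge\sum_{j=1}^q\frac1{(\xi_j^2+\frac14)\phi'(\xi_j)}\;\sum_ka_k\min\big(1,e^{\ell-t_k}\big).$$
As $\tau$ varies, the values $\phi(\xi_j)$ sweep out $[-\pi q,\pi q]$ once. With $\xi_*=\phi^{-1}(\pi q)$, the average of the first sum over $\tau$ is thus
$$\frac1{2\pi}\int_{-\xi_*}^{\xi_*}\frac{d\xi}{\xi^2+\frac14}=\frac2\pi\arctan2\xi_* .$$
The lemma follows from $\xi_*\ge\pi q/(\ell+4)$. ∎

*Proof of Theorem 1.* Relabel the vertices so that $f_1\ge\dots\ge f_n$. Put $d_k=f_k-f_{k+1}$ and $a_k=kd_k$. Since $\mathbf 1^Tf=0$, we have $f=\sum_kd_k\chi_k$.

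*Step 1: reduction to the exponential kernel.* Let $X$ be the $n\times(n-1)$ matrix with columns $\sqrt{d_k/(1-\theta_k)}\,\chi_k$. Let $y\in\mathbb R^{n-1}$ and $g=Xy$. For $i<j$, the Cauchy–Schwarz inequality gives
$$(g_i-g_j)^2=\Big(\sum_{k=i}^{j-1}y_k\sqrt{\tfrac{d_k}{1-\theta_k}}\Big)^2\le(f_i-f_j)\sum_{k=i}^{j-1}\frac{y_k^2}{1-\theta_k}.$$
Dividing by $R_{ij}$ and summing over $i<j$ yields
$$g^T\mathcal Lg\le\sum_k\frac{y_k^2}{1-\theta_k}\sum_{i\le k<j}\frac{f_i-f_j}{R_{ij}} .$$
The inner sum equals $\mathbf 1_{[k]}^T\mathcal Lf$. Since $\mathcal Lf=\delta_x-\mathbf 1/n$, it is at most $1-\theta_k$.

Hence $Y=\mathcal L^{1/2}X$ has spectral norm at most 1. The columns of $X$ are orthogonal to $\mathbf 1$, so $X=(\mathcal L^\dagger)^{1/2}Y$ and $XX^T\preceq\mathcal L^\dagger$. With $M=X^TX$, we obtain from this and (1) that
$$S_q(M)\le S_q(\mathcal L^\dagger),\qquad M_{kl}=\sqrt{a_ka_l}\,e^{-|s_k-s_l|/2}.\tag{9}$$

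*Step 2: choice of $z$.* Let $h=\lceil n/2\rceil$.

- If $f_h\le0$, take $z=f_h$ and $\theta=1/2$.
- If $f_h>0$, take $z=0$, and let $\theta$ be the fraction of entries of $f$ that are positive.

In both cases $\min_if_i\le z\le0$ and $1/2\le\theta<1$. Also $p_i^\theta(f_i-z)=|f_i-z|$ for all $i$, and $z\,\mathbf 1^Tp^\theta=0$. With $b=s(\theta)\ge0$, equation (2) gives
$$\|f-z\mathbf 1\|_1=f^Tp^\theta=2(1-\theta)\sum_ka_k\min\big(1,e^{b-s_k}\big).\tag{10}$$

*Step 3: conclusion.* Apply Lemma 1 with $t_k=s_k+\ln n\ge0$ and $\ell=b+\ln n$. Together with (9) and (10), it gives
$$\|f-z\mathbf 1\|_1\le\frac{(\pi/2)\,S_q(\mathcal L^\dagger)}{r\arctan\big(2\pi q/(\Lambda+b)\big)},\qquad r=\frac1{2(1-\theta)}=\frac{1+e^b}2 .$$
We have $r\ge1+b/2\ge(\Lambda+b)/\Lambda\ge1$. By concavity, $r\arctan v\ge\arctan(rv)$ for $v\ge0$. The denominator is therefore at least $\arctan(2\pi q/\Lambda)$. Since $z$ does not depend on $q$, this proves (6).

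If $\mathbf 1^Tp=0$, then $(\mathcal L^\dagger p)_x=(f-z\mathbf 1)^Tp$, so $T\le\sigma$. Finally, $n|z|=|\mathbf 1^T(f-z\mathbf 1)|\le\sigma$, so $\|f\|_1\le2\sigma$. ∎

## V. Equilibrium analysis

The matrix $\mathcal L_\gamma=\mathcal L_R+\gamma\Pi$ is itself a grid Laplacian, with an added conductance $\gamma/n$ between every pair of terminals. Define
$$\sigma_\gamma=\sigma(\mathcal L_\gamma)=\inf_{q\ge1}\;c_{q,n}\sum_{i=2}^{\min(q+1,n)}\frac1{\lambda_i(\mathcal L_R)+\gamma}.$$
Note that $\sigma_\gamma\le\sigma(\mathcal L_R)\le K$.

**Theorem 2.** *Under Assumptions 1 and 2, system (3) satisfies Objective 1 with*
$$\begin{aligned}
e^V&=\frac{1-\alpha}{V^{\rm nom}}\Big(\frac{|\bar P|}\gamma+\sigma_\gamma\|P^m\|_\infty\Big),\\
e^\omega&=\frac{(1-\alpha)|\bar P|+\big(\alpha+(1-\alpha)\gamma\sigma_\gamma\big)\|P^m\|_\infty}{k^{\rm droop}},\\
e^{\rm droop}&=2\big(\alpha+(1-\alpha)\gamma\sigma_\gamma\big)\|P^m\|_\infty .
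\end{aligned}$$

**Remark 2.** Theorem 2 implies the first two bounds in (5). The third bound in (5) does not hold in general. Take $n=3$, $R_{12}=R_{13}=3$ and $R_{23}=0.1$, so that $\lambda_2=1$ and $\lambda_3=61/3$. Let $\alpha=0.001$, $\gamma=0.1$ and $P^m=(1,-1,-1)^T$. Then $\Pi P^m=\frac23(2,-1,-1)^T$ is an eigenvector for $\lambda_2$. By (4), the sharing error in area 1 is
$$\frac43\cdot\frac{\alpha+\gamma}{1+\gamma}>0.122,$$
whereas (5) gives less than $0.107$. The reason is that projection onto an eigenvector can increase the maximum norm.

*Proof of Theorem 2.* We have
$$G=\mathcal L_\gamma^\dagger+\frac1{n\gamma}\mathbf 1\mathbf 1^T.$$
As the inverse of a nonsingular M-matrix, $G$ has nonnegative entries. Fix $x$, let $f=\mathcal L_\gamma^\dagger\delta_x$, and take $z$ from Theorem 1. Then $-1/(n\gamma)\le\min_if_i\le z\le0$, so $0\le nz+1/\gamma\le1/\gamma$. Since
$$(GP^m)_x=(f-z\mathbf 1)^TP^m+(nz+1/\gamma)\bar P,$$
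we obtain
$$\|GP^m\|_\infty\le\sigma_\gamma\|P^m\|_\infty+|\bar P|/\gamma .$$
Inserting this in (4) gives $e^V$ and $e^\omega$. Equation (4) also gives
$$P^{\rm droop}+\bar P\mathbf 1=-\big(\alpha\Pi+(1-\alpha)\gamma\mathcal L_\gamma^\dagger\big)P^m .\tag{11}$$
The last bound follows from $\|\Pi\|_\infty\le2$ and $\|\mathcal L_\gamma^\dagger\|_\infty\le2\sigma_\gamma$. ∎

## VI. Lower bounds

We first show that one grid is asymptotically extremal for every $q$. The *Hardy chain* is the path on $n$ terminals with
$$R_{k,k+1}=\frac1{k(k+1)},\qquad k=1,\dots,n-1.$$
Denote its Laplacian by $\mathcal L_H$.

**Theorem 3.** *(i) For all $n\ge2$ and $q\ge1$,*
$$\ln n-3\;\le\;T(\mathcal L_H)\;\le\;c_{q,n}S_q(\mathcal L_H^\dagger)\;\le\;U_n,\qquad U_n=\ln n+5+\sqrt{4+\ln n}.$$
*Hence the smallest constant $c$ such that $T\le c\,S_q(\mathcal L^\dagger)$ on all grids with $n$ terminals is $(1-o(1))\,c_{q,n}$ as $n\to\infty$, uniformly in $q$.*

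*(ii) Let Assumptions 1 and 2 hold with $\mathcal L_R=\mathcal L_H$. Let $n\to\infty$, with any gains such that $\gamma\ln n\to0$. Each of the three bounds in Theorem 2 is attained up to a factor $1-o(1)$ by some disturbance with $\|P^m\|_\infty=1$. This remains true if $\sigma_\gamma$ is replaced by $c_{q,n}S_q(\mathcal L_H^\dagger)$ for any $q=q(n)$.*

*Proof.* *Step 1: voltages.* Write $R_k=R_{k,k+1}$. Since $\mathcal L_H\chi_k=(\delta_k-\delta_{k+1})/R_k$ and $\sum_k(\delta_k-\delta_{k+1})\chi_k^T=\Pi$,
$$\mathcal L_H^\dagger=\sum_{k=1}^{n-1}R_k\chi_k\chi_k^T .\tag{12}$$
Taking traces gives
$$K=\sum_{k=1}^{n-1}\frac{1-\theta_k}{k+1}\le\ln n.$$
By (2) and (12), for $0<\theta<1$,
$$(\mathcal L_H^\dagger p^\theta)_1\ge2(1-\theta)\sum_{1\le k\le\theta n}\frac{1-\theta_k}{k+1}\ge2(1-\theta)\big(\ln(\theta n)-2\big).\tag{13}$$
Here we used $\sum_{1\le k\le\theta n}1/(k+1)\ge\ln(\theta n/2)$ and $\sum_k\theta_k/(k+1)\le1$. The choice $\theta=1/2$ gives $T(\mathcal L_H)\ge\ln n-3$. The middle inequality in (i) is Theorem 1.

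*Step 2: comparison with an integral operator.* By (12), $\mathcal L_H^\dagger=\Pi H'\Pi$, where $H'=\sum_kR_k\mathbf 1_{[k]}\mathbf 1_{[k]}^T$ has entries $1/\max(i,j)-1/n$. The last row and column of $H'$ vanish. The remaining block is bounded in the semidefinite order by
$$H=\big[1/\max(i,j)\big]_{i,j=1}^{n-1}.$$
Thus $S_q(\mathcal L_H^\dagger)\le S_q(H)$.

We have $H=ZZ^T$, where $(Zy)_i=(y_1+\dots+y_i)/i$. Hardy's inequality [15, Theorem 326] states that $\|Zy\|_2\le2\|y\|_2$. Therefore
$$S_q(H)\le4q.\tag{14}$$

Let $\Gamma$ be the positive semidefinite integral operator on $L^2(1,n)$ with kernel $1/\max(x,y)$. Let $B$ be its compression to the indicators of the intervals $(i,i+1)$. Then
$$B_{ij}=\ln\Big(1+\frac1{\max(i,j)}\Big)\quad(i\ne j),\qquad \frac1{j+1}\le B_{jj}\le\ln\Big(1+\frac1j\Big).$$
The numbers $\epsilon_j=1/j-\ln(1+1/j)$ are positive and decreasing. Hence $[\epsilon_{\max(i,j)}]$ is a nonnegative combination of matrices $\mathbf 1_{[k]}\mathbf 1_{[k]}^T$. The difference $H-B$ is this matrix plus a nonnegative diagonal matrix, so it is positive semidefinite. Its trace is at most $\sum_j(1/j-1/(j+1))<1$. Consequently,
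$$S_q(H)\le S_q(B)+1\le S_q(\Gamma)+1.\tag{15}$$

*Step 3: the spectrum of $\Gamma$.* This computation is classical. The unitary substitution $v(t)=e^{t/2}g(e^t)$ turns $\Gamma$ into the operator on $L^2(0,\ell)$ with kernel $e^{-|t-t'|/2}$, where $\ell=\ln n$. The largest row integral of this kernel is less than 4. Every positive eigenvalue can therefore be written as $1/(\xi^2+\frac14)$ with $\xi>0$.

Differentiating the eigenvalue equation gives
$$v''=-\xi^2v,\qquad v'(0)=v(0)/2,\qquad v'(\ell)=-v(\ell)/2 .$$
By the first two conditions, $v$ is a multiple of $\sin(\xi t+\arctan2\xi)$. The third then reads $\sin\phi(\xi)=0$. So the eigenvalues are simple, and the $j$th largest has $\phi(\xi)\ge\pi j$, which implies $\xi\ge\pi j/\Lambda$. It follows that
$$S_q(\Gamma)\le\int_0^q\frac{dt}{\frac14+(\pi t/\Lambda)^2}=\frac{\Lambda}{c_{q,n}} .\tag{16}$$
Combining (7) with (14)–(16), we obtain
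$$c_{q,n}S_q(\mathcal L_H^\dagger)\le\min\Big(\Lambda+4q,\ \Lambda+1+\frac\Lambda{4q}\Big)\le\Lambda+1+\sqrt\Lambda=U_n .$$
This proves (i).

*Step 4: the closed loop.* We have $\mathcal L_H^\dagger-\mathcal L_\gamma^\dagger=\gamma\mathcal L_\gamma^\dagger\mathcal L_H^\dagger$. By Theorem 1 and $K\le\ln n$,
$$\|\mathcal L_H^\dagger-\mathcal L_\gamma^\dagger\|_\infty\le4\gamma\ln^2n=o(\ln n).$$

First take $P^m=p^{1/2}$. Then $\bar P=0$ and $P_1^m=1$, and (13) gives $(GP^m)_1\ge(1-o(1))\ln n$.

Next take $P^m=p^\theta$ with $\theta=1/\ln n$. Then $(\Pi P^m)_1=2-2\theta$, and (13) gives $(\mathcal L_\gamma^\dagger P^m)_1\ge(2-o(1))\ln n$.

Insert the first disturbance in (4) and the second in (11). Since $\sigma_\gamma\le c_{q,n}S_q(\mathcal L_H^\dagger)\le(1+o(1))\ln n$, statement (ii) follows. ∎

Although Theorem 3 concerns one grid, it restricts competing bounds on every grid. The next result covers multiples of $K$ and of $1/\lambda_2$, and more generally multiples of any Schatten norm of $\mathcal L^\dagger$.

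**Corollary 1.** *Let $N$ be a symmetric norm on $\mathbb R^{n-1}$ such that $T(\mathcal L)\le N(1/\lambda_2,\dots,1/\lambda_n)$ for all grids with $n$ terminals. Then every such grid satisfies*
$$N(1/\lambda_2,\dots,1/\lambda_n)\ge\frac{\ln n-3}{U_n}\,\sigma(\mathcal L)=(1-o(1))\,\sigma(\mathcal L).$$

*Proof.* For every $q$, the definition of $\sigma$ and Theorem 3 give
$$S_q(\mathcal L^\dagger)\ge\frac{\sigma(\mathcal L)}{c_{q,n}}\ge\frac{\sigma(\mathcal L)}{U_n}\,S_q(\mathcal L_H^\dagger).$$
By the dominance theorem, the value of $N$ for $\mathcal L$ is at least $\sigma(\mathcal L)/U_n$ times its value for $\mathcal L_H$. The latter is at least $T(\mathcal L_H)\ge\ln n-3$. ∎

**Remark 3.** A different controller gains little on the Hardy chain, even if it is centralized. Let $P^m=p^{1/2}$. Consider any steady state $V^{\rm nom}\mathcal L_H\hat V=P^m+P^{\rm gen}$ with sharing error $\|P^{\rm gen}\|_\infty\le\varepsilon<1$. Summing the injections on the smaller side of line $k$ shows that this line carries at least $(1-\varepsilon)\min(k,n-k)$. Adding the voltage drops gives
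$$2V^{\rm nom}\|\hat V\|_\infty\ge V^{\rm nom}(\hat V_1-\hat V_n)\ge(1-\varepsilon)(\ln n-2).$$
Thus no such controller improves the constants $c_{q,n}$ in the voltage bound by more than a factor $(2+o(1))/(1-\varepsilon)$.

We now turn to bounds that need not be norms. For this purpose, we construct a bad grid near every prescribed spectrum.

**Theorem 4.** *Let $n\ge4$, $q=\lfloor\log_4n\rfloor$ and $0<\mu_2\le\dots\le\mu_n$. There is a grid with $n$ terminals such that $\mu_i/9\le\lambda_i\le\mu_i$ for $2\le i\le q+1$, $\lambda_i=\mu_i$ for $i>q+1$, and*
$$T(\mathcal L)\ge\sum_{i=2}^{q+1}\frac1{\lambda_i}=3\sum_{i=2}^{q+1}\frac1{\mu_i}.$$

*Proof.* *Step 1: a chain of clusters.* Put $k_0=0$, $k_j=4^{j-1}$ for $1\le j\le q$, and $k_{q+1}=n$. Form the clusters $\mathcal V_j=\{k_{j-1}+1,\dots,k_j\}$, with sizes $n_j$. For $j\le q$, join every terminal of $\mathcal V_j$ to every terminal of $\mathcal V_{j+1}$ by a line of resistance $n_jn_{j+1}r_j$, where $r_j$ is chosen so that
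$$a_j:=r_jk_j(1-k_j/n)=3/\mu_{j+1}.$$
Then
$$\mathcal L\chi_{k_j}=\frac1{r_j}\Big(\frac{\mathbf 1_{\mathcal V_j}}{n_j}-\frac{\mathbf 1_{\mathcal V_{j+1}}}{n_{j+1}}\Big).$$
The space $\mathcal U$ of vectors that are constant on each cluster is therefore invariant. As in (12),
$$\mathcal L^\dagger p=\sum_{j=1}^qr_j\chi_{k_j}\chi_{k_j}^Tp\qquad\text{for }p\in\mathcal U.\tag{17}$$

*Step 2: the slow eigenvalues.* By (1) and (17), the nonzero eigenvalues of $\mathcal L^\dagger$ on $\mathcal U$ are those of $M=D^{1/2}ED^{1/2}$, where
$$D=\operatorname{diag}(a_j),\qquad E_{jl}=e^{-|s_{k_j}-s_{k_l}|/2}.$$
Consecutive points $s_{k_j}$ are at least $\ln4$ apart, so $E_{jl}\le2^{-|j-l|}$. All row sums of $E$ are at most 3, which gives $E\preceq3I$.

Let $\rho_j=E_{j,j+1}\le1/2$, and let $F$ be lower bidiagonal with diagonal entries 1 and subdiagonal entries $-\rho_j$. Then
$$FEF^T=\operatorname{diag}(1,1-\rho_1^2,\dots,1-\rho_{q-1}^2)\succeq\tfrac34I .$$
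Since $F$ has spectral norm at most $3/2$, we get $E\succeq\frac13I$. Hence $D/3\preceq M\preceq3D$, and the $j$th largest eigenvalue of $M$ lies in $[1/\mu_{j+1},\,9/\mu_{j+1}]$.

*Step 3: the other eigenvalues.* On vectors that are supported in $\mathcal V_j$ and sum to zero, $\mathcal L$ acts as multiplication by the common weighted degree $\beta_j$ of that cluster. The number $\beta_j$ is also the Rayleigh quotient of $\mathbf 1_{\mathcal V_j}\in\mathcal U$. By Step 2, $\beta_j\le\mu_{q+1}$.

It is known that every list $0=\nu_1\le\nu_2\le\dots\le\nu_m$ is the spectrum of a Laplacian with nonnegative weights, cf. [16]. To see this, let $\Pi_l$ be the Laplacian of the complete graph on the first $l$ of $m$ vertices, with weights $1/l$. These matrices are orthogonal projections of rank $l-1$ with nested ranges. Thus $\sum_{i=2}^m(\nu_i-\nu_{i-1})\Pi_{m+2-i}$ has the required spectrum.

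Distribute $\mu_{q+2},\dots,\mu_n$ among the clusters, giving $n_j-1$ of them to $\mathcal V_j$. Inside $\mathcal V_j$, add lines whose Laplacian spectrum consists of 0 and the assigned numbers minus $\beta_j$. The added Laplacians vanish on $\mathcal U$, so (17) and Step 2 are unaffected. The eigenvalues on $\mathcal U^\perp$ become exactly $\mu_{q+2},\dots,\mu_n$, and none is smaller than an eigenvalue on $\mathcal U$.

*Step 4: the disturbance.* Let $p$ equal 1 on the first $k_q$ terminals and $-k_q/(n-k_q)$ on the others. Then $p\in\mathcal U$ and $\mathbf 1^Tp=0$. Since $k_q\le n/4$, also $\|p\|_\infty=1$. By (17),
$$(\mathcal L^\dagger p)_1=\sum_{j=1}^qr_j(1-k_j/n)k_j=\sum_{j=1}^qa_j=\operatorname{tr}M=\sum_{i=2}^{q+1}\frac1{\lambda_i}.\qquad∎$$

The smallest bound on $T$ that is a nonincreasing function of the eigenvalues is
$$\Phi(\mu_2,\dots,\mu_n)=\sup\{T(\mathcal L):\ \lambda_i(\mathcal L)\ge\mu_i\text{ for all }i\ge2\}.$$

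**Corollary 2.** *For $n\ge4$, $q=\lfloor\log_4n\rfloor$ and all $0<\mu_2\le\dots\le\mu_n$,*
$$\frac13\sum_{i=2}^{q+1}\frac1{\mu_i}\;\le\;\Phi(\mu_2,\dots,\mu_n)\;\le\;3\sum_{i=2}^{q+1}\frac1{\mu_i}.$$
*In particular, $\sigma(\mathcal L)\le9\,\Phi(\lambda_2,\dots,\lambda_n)$ for every grid with $n\ge4$ terminals.*

*Proof.* For the lower bound, multiply all conductances of the grid in Theorem 4 by 9. The upper bound follows from Theorem 1 and $c_{q,n}<3$, see Remark 1. The last statement follows from the lower bound and the same estimate of $c_{q,n}$. ∎

## VII. Examples

*Two weakly coupled regions.* Let $n\ge4$ be even, and split the terminals into two equal regions. Use the conductance $1/n$ between terminals of different regions, and $(2\ln n-1)/n$ within a region. Then $\lambda_2=1$ and $\lambda_3=\dots=\lambda_n=\ln n$. By Remark 1, $\sigma\le2.7\,(1+1/\ln4)<5$.

*A square mesh.* Consider the $m\times m$ mesh with unit resistances, so that $n=m^2$. Its eigenvalues are
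$$4\sin^2\frac{\pi a}{2m}+4\sin^2\frac{\pi b}{2m},\qquad 0\le a,b<m.$$
Hence $\lambda_{j+1}$ has order $j/n$, and the sum of the $\lfloor\log_4n\rfloor$ largest reciprocals has order $n\ln\ln n$. By Corollary 2, this is the order of both $\sigma$ and $\Phi$.

**Table I.** Orders of the spectral bounds on $T$.

| Grid | $K$, as in [1] | $(\ln n)/\lambda_2$ | $\sigma$ |
|---|---|---|---|
| Two regions | $n/\ln n$ | $\ln n$ | $1$ |
| Square mesh | $n\ln n$ | $n\ln n$ | $n\ln\ln n$ |
| Hardy chain | $\ln n$ | $\ln n$ | $\ln n$ |

*The test grid of [1].* For its three terminals, $1/\lambda_2=9\cdot10^{-4}$ and $1/\lambda_3=5\cdot10^{-4}$ in per unit. Since $c_{1,3}>1.7$, we get $\sigma=K$. Truncating the sum gives no gain on this small grid.

## VIII. Discussion and conclusions

We have determined how much the Laplacian eigenvalues can say about the worst-case static errors of the controller in [1], for the linearized model with uniform gains. Any number $q$ of slow modes gives a valid bound with the explicit multiplier $c_{q,n}$. The Hardy chain shows that this multiplier is asymptotically optimal for all $q$, and that the factor 2 in the sharing bound is needed. Among bounds that are nonincreasing in the eigenvalues, the $\lfloor\log_4n\rfloor$ slowest modes determine the best one up to a factor 3.

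The optimality of $c_{q,n}$ is asymptotic, and the proved relative gap decays only as $(\ln n)^{-1/2}$. The extremal grids also have widely differing resistances or many lines. Better bounds may hold for restricted classes, such as planar grids with similar lines. Those classes, and the nonlinear relation between power and current, are not covered here.
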